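# Exact Projections, Stochastic Rates: High-Dimensional Lower-Level Constrained Bilevel Optimization with a Smooth Hyperobjective Has Complexity $\tilde\Theta(\epsilon^{-4})$

Claude

*Autonomous unpublished manuscript*

## Abstract

In lower-level constrained bilevel optimization (LCBO), the lower-level variable is restricted to a convex set that algorithms access through projections. Randomized smoothing has been proposed for this deterministic problem, with the rate $\epsilon^{-4}$ familiar from stochastic optimization. One might expect to recover the rate $\epsilon^{-2}$ when the hyperobjective $F$ is smooth. We prove that this is impossible for general convex sets. In dimension polynomial in $1/\epsilon$, every randomized algorithm needs $\Omega(\epsilon^{-4}/\log^2(1/\epsilon))$ exact projections to find a point with $\|\nabla F(x)\|\le\epsilon$. This holds even if each projection comes with an element of its Clarke Jacobian. In our instances both objectives are known quadratics, one projection solves the lower level, the solution map is $C^\infty$, and $\nabla F$ has a fixed Lipschitz constant. For strongly convex lower levels, a perturbed penalty method matches the dependence on $\epsilon$ up to logarithmic factors. We also show that a strongly convex hyperobjective with condition number 3 can require $\tilde\Omega(\epsilon^{-2})$ projections in high dimension.

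## 1. Introduction

Bilevel optimization models hyperparameter selection, meta-learning and leader–follower games. We study the lower-level constrained problem

$$
\min_{x\in\mathbb R^{d_1}}F(x)=f(x,y^*(x))\qquad\text{s.t.}\quad y^*(x)=\arg\min_{y\in\mathcal Y}g(x,y),\tag{1}
$$

where $g(x,\cdot)$ is strongly convex and $\mathcal Y\subseteq\mathbb R^{d_2}$ is closed and convex.

When $\mathcal Y$ is the whole space or an affine subspace, standard assumptions make $F$ smooth. An $\epsilon$-stationary point then costs $\tilde O(\epsilon^{-2})$ exact oracle calls (Ji et al., 2021; Chen et al., 2025; Kornowski et al., 2024), and this exponent is optimal (Carmon et al., 2020; Chen et al., 2026). For explicitly given inequality constraints, Kornowski et al. (2024) and Zhao et al. (2026) obtain rates for Goldstein stationarity under constraint qualifications.

For a general convex set, one can differentiate through the projection $\mathcal P_{\mathcal Y}$. Blondel et al. (2022) and Bertrand et al. (2022) do so under differentiability assumptions. Shi, Chang and Gu (2024) drop those assumptions and estimate a randomly smoothed Jacobian from projections alone. They state a bound of $\tilde O(d_2^2\epsilon^{-4})$ iterations for a surrogate notion of stationarity.

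Their problem has no noise: all randomness is introduced by the algorithm. This raises a question.

> Is the stochastic rate $\epsilon^{-4}$ caused by randomized smoothing, by the nonsmoothness of $F$, or by access through projections?

Existing lower bounds do not decide this. The bound $\Omega(\epsilon^{-4})$ of Arjevani et al. (2023) needs a noisy oracle. The bound $\Omega(\delta^{-1}\epsilon^{-3})$ of Kornowski (2026) uses exact gradients, but concerns nonsmooth objectives and zero-respecting algorithms. For a smooth hyperobjective with exact oracles, the largest exponent we know of is 2.

**Table 1.** Bounds with exact oracles and a strongly convex lower level. Problem constants are omitted.

| Reference | $F$ | LL constraint | Conditions or target | Bound |
|---|---|---|---|---|
| Chen et al. (2025) | Smooth | None | Lipschitz Hessians | $\tilde O(\epsilon^{-2})$ |
| Kornowski et al. (2024) | Smooth | Affine | Lipschitz Hessians | $\tilde O(\epsilon^{-2})$ |
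| Zhao et al. (2026) | Nonsmooth | Explicit, regular | Active set identified; Goldstein points | $\tilde O(\delta^{-1}\epsilon^{-3})$ |
| Shi et al. (2024) | Nonsmooth | Convex set | Surrogate stationarity | $\tilde O(d_2^2\epsilon^{-4})$ iterations |
| Chen et al. (2026) | Smooth | None | Deterministic methods | $\Omega(\epsilon^{-2})$ |
| **Theorem 4.1** | Smooth | Convex set | All randomized methods; high dimension | $\tilde\Omega(\epsilon^{-4})$ |
| **Theorem 4.3** | Smooth | Convex set | No constraint qualification | $\tilde O(\epsilon^{-4})$ |

We show that access through projections already forces the stochastic rate. Our contributions are as follows.

1. We prove a lower bound of $\tilde\Omega(\epsilon^{-4})$ projections for smooth hyperobjectives in dimension $O(\epsilon^{-5})$. It holds for all randomized algorithms, with queries of any size and precision.
2. We rule out dimension-free linear convergence, even when $F$ is smooth, strongly convex and well conditioned.
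3. We give a method that attains $\tilde O(\epsilon^{-4})$ for every closed convex set whenever $F$ is smooth.

The main idea is to build noise into the curvature of $\partial\mathcal Y$. The noise leaves $y^*$ and $F$ unchanged. It appears at every scale near the solution manifold, so it corrupts every attempt to read off a hypergradient.

## 2. Preliminaries

**Notations.** We use $\|\cdot\|$ for Euclidean and operator norms, and set $\|h\|_{C^2}=\max_{k\le2}\sup_x\|D^kh(x)\|$. The closed ball is $\mathbb B(x,r)$, and $\partial\mathcal P_{\mathcal Y}$ is the Clarke Jacobian. The letters $c$ and $C$ denote small and large positive absolute constants, which may change from line to line. Tildes hide logarithmic factors.

### 2.1 Lower-Level Constrained Bilevel Optimization

**Assumption 2.1.** The gradient $\nabla f$ is $L_f$-Lipschitz, and $\|\nabla_yf\|\le C_{fy}$.

**Assumption 2.2.** The set $\mathcal Y$ is nonempty, closed and convex. The function $g$ is $C^2$, with $\mu_gI\preceq\nabla^2_{yy}g\preceq L_gI$ and $\|\nabla^2_{xy}g\|\le C_{gxy}$.

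**Assumption 2.3.** The gradient $\nabla F$ exists and is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.

The first two assumptions are standard and make $y^*$ Lipschitz with constant $C_{gxy}/\mu_g$. The third removes the nonsmoothness of $F$ as a source of difficulty. We write

$$
G=C_{fy}C_{gxy}/\mu_g,\qquad\kappa=L_g/\mu_g .
$$

**Definition 2.4.** A *projection oracle* for $\mathcal Y$ is a fixed map $z\mapsto(\mathcal P_{\mathcal Y}(z),J(z))$ with $J(z)\in\partial\mathcal P_{\mathcal Y}(z)$. An *algorithm* is a measurable, possibly randomized rule that queries this oracle adaptively and outputs a point $\hat x$.

In our lower bounds, the algorithm knows $f$ and $g$ completely, and $J$ is part of the instance. Our upper bound does not use $J$.

### 2.2 Review of Hypergradients under Lower-Level Constraints

For $\eta>0$, the solution satisfies $y^*=\mathcal P_{\mathcal Y}(z^*)$ with $z^*=y^*-\eta\nabla_yg(x,y^*)$. If $\mathcal P_{\mathcal Y}$ is continuously differentiable near $z^*$, implicit differentiation gives $\nabla F(x)$. Otherwise, one can substitute a generalized Jacobian (Bolte et al., 2021) or a convex combination of nearby ones (Shi et al., 2024).

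The resulting vector can vanish at a nonstationary point, as the familiar ReLU example shows. Take $\mathcal Y=\mathbb R^2_+$, $g=\frac12\|y-(x,-x)\|^2$ and $f=y_1-y_2+x^2/2$. Then $F'(0)=1$, but the choice $0\in\partial\mathcal P_{\mathcal Y}(0)$ gives the value $0$. We therefore measure stationarity by $\|\nabla F\|$ itself.

## 3. Proposed Construction and Method

Sections 3.1–3.4 build the hard instance, and Section 3.5 gives the matching method. The proofs are in the appendix.

### 3.1 Hiding a Linear Function

We first show that a fixed smooth perturbation can act like fresh gradient noise against an adaptive observer.

**Lemma 3.1.** *Let $n\ge1$ and $d\ge\max\{2n^2,C\}$. There is a random pair $(v,\zeta)$, where $v\sim N(0,I_d/d)$ and $\zeta:\mathbb R^d\to\mathbb R$ is $C^\infty$ and periodic with respect to a fixed lattice $\mathcal L$, with the following properties. Put $\Phi=\langle v,\cdot\rangle+\zeta$. A **probe** at $x$ returns $\langle v,x\rangle$ and the restriction of $\Phi$ to $\mathbb B(x,d^{-22})$.*

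*(a) With probability at least $1-e^{-d/4}$, we have $\|v\|\le2$ and $\|\zeta\|_{C^2}\le C\sqrt{n\log d}$.*

*(b) Every estimate $\hat v$ based on at most $n$ adaptive probes satisfies $\Pr(\|\hat v-v\|\le1/10)\le e^{-d/4}$.*

The difficulty is that probes may cluster and cancel correlated noise. We prevent this by using a covariance kernel that is the square of another kernel. The underlying rank bound is the idea of Vybíral's (2020) variant of the Schur product theorem.

### 3.2 From a Hyperobjective to a Convex Set

Fix a sufficiently small absolute constant $\iota>0$.

**Definition 3.2.** A *profile* is a continuous function $\Psi(\xi,s)$ on $\mathbb R^{d_1}\times\mathbb R$ such that:

- $\Psi$ is supported in $\{\|\xi\|\le\frac12,\ |s|\le\frac12\}$;
- for $s\ne0$, it is $C^\infty$, with $\|\nabla\Psi\|\le\iota$ and $|s|\,\|\nabla^2\Psi\|\le\iota$;
- its *trace* $\phi=\Psi(\cdot,0)$ is $C^\infty$.

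For each $\xi$, a profile also comes with a chosen sequence $(\xi_j,s_j)\to(\xi,0)$, with $s_j\ne0$, along which $(\nabla\Psi,s\nabla^2\Psi)$ converges. We call the limit the *boundary data* at $\xi$.

For $b=(\xi,t)$, let $s(b)$ be the unique solution of $t=s+\Psi(\xi,s)$. This is a regularized distance to the graph of $\phi$, in the manner of Lieberman (1985). Define

$$
W(b)=s(b)^2-t^2,\qquad H(b)=\sqrt{16+\|b\|^2+2W(b)},\qquad\mathcal Y_\Psi=\{(b,r):r\ge H(b)\}.
$$

**Lemma 3.3.** *The function $H$ is convex with Lipschitz gradient, and the support of $W$ lies in the open unit ball. On the closed unit ball,*

$$
|H-4|\le\tfrac15,\qquad\|\nabla H\|^2\le\tfrac1{10},\qquad\tfrac16I\preceq\nabla^2H\preceq\tfrac13I\ \text{ a.e.}\tag{2}
$$

*For every $x\in\mathbb R^{d_1}$,*

$$
\mathcal P_{\mathcal Y_\Psi}(2x,0,0)=\Big(x,\ \phi(x),\ \sqrt{16+\|x\|^2-\phi(x)^2}\Big).\tag{3}
$$

The solution map (3) depends only on the trace. We are free to place noise in the rest of the profile.

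### 3.3 Simulation of the Projection

A projection solves a global problem, so we must limit how much of $\Psi$ it reveals. Fix $0<\varrho\le1/10$. For $\|\xi\|\le1$ and $|\sigma|\le2$, an *inspection* at $(\xi,\sigma)$ returns:

- the trace on the line $\mathbb R\xi$, and the boundary data at $\xi$;
- if $\sigma\neq0$, the restriction of $\Psi$ to $\mathbb B(\xi,\varrho|\sigma|)\times\{|\sigma|/4\le|s|\le4|\sigma|\}$.

**Lemma 3.4.** *There is a deterministic procedure, the same for all profiles, that computes a projection oracle for $\mathcal Y_\Psi$ exactly, using at most $C\log(1/\varrho)$ inspections per query.*

The bound is uniform, however close the answer is to the solution manifold.

### 3.4 A Chain of Keys and Doors

We next force the algorithm to solve many copies of the estimation problem in order. We use hidden orthonormal directions and flat zones, as in Woodworth and Srebro (2016) and Carmon et al. (2020). In their chains, a long step along a weak estimate of one direction exposes the next, so isotropic noise gives little protection. In ours, each direction $w_k$ (a *door*) is exposed only after a second vector $v_k$ (its *key*) has been estimated accurately.

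Let $d_1=2d$ and write $x=(x',x'')\in\mathbb R^d\times\mathbb R^d$. Fix a small absolute constant $\nu>0$, and parameters $R\ge C$ and $1\le K\le cR^2$. Put $\tau=\nu^4/R$. We use two $C^\infty$ functions:

- $\chi:\mathbb R\to[0,1]$ is even, equals 1 on $[-1,1]$, and vanishes outside $(-2,2)$.
- $\Upsilon$ vanishes on $(-\infty,\tau]$. Its derivative is the convolution of $\min\{2t_+,1\}$ with a $C^\infty$ probability density supported in $[\tau,2\tau]$.

Take orthonormal $w_1,\dots,w_K\in\mathbb R^d$, and $v_1,\dots,v_K\in\mathbb R^d$. For $S\subseteq\{1,\dots,K\}$, let $p_S=(\sum_{l\in S}w_l,0)$ and $k(S)=1+\max S$, where $\max\emptyset=0$. Sums over $S$ below range over subsets of $\{1,\dots,K-1\}$. Define

$$
\begin{aligned}
N_1(x)&=-\chi(8\|x\|/R)\sum_{l=1}^K\Upsilon(\langle w_l,x'\rangle),\\
N_2(x)&=-\nu\sum_S\chi(8\|x-p_S\|)\,\langle v_{k(S)},x''\rangle,\\
N_3(x)&=-\nu^3\sum_S\chi\big(\|x-p_S-(0,\nu v_{k(S)})\|/\nu^2\big)\,\langle w_{k(S)},x'\rangle .
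\end{aligned}
$$

Set $N=N_1+N_2+N_3$ and $\mathcal F(x)=\frac12\|x\|^2+N(x)$. The term $N_2$ moves a critical point from $p_S$ to the location of the key. The term $N_3$ then removes that critical point by opening the door.

**Lemma 3.5.** *If all $\|v_k\|\le2$, then $\|\nabla^2\mathcal F\|\le C$ and $\mathcal F(0)-\inf\mathcal F\le2K$. Moreover, $\|\nabla\mathcal F(x)\|<\nu^3/2$ implies $\|x\|\le R$ and $\langle w_K,x'\rangle\ge7/8$.*

Now let $(v_k,\zeta_k)$ be pairs from Lemma 3.1, and write $\Phi_k=\langle v_k,\cdot\rangle+\zeta_k$. Put $\beta(s)=\chi(s)-\chi(2s)$, and choose $j_0$ with $R^2\le2^{j_0}<2R^2$. Define $\Lambda_k(\xi'',0)=\langle v_k,\xi''\rangle$ and

$$
\Lambda_k(\xi'',s)=\sum_{j\ge j_0}\beta(2^js)\,2^{-j}\Phi_k(2^j\xi'')\qquad(s\ne0).
$$

For a small absolute constant $\iota_0$, set

$$
\Psi(\xi,s)=\iota_0\chi(4s)\Big[\frac{(N_1+N_3)(R\xi)}{R^2}-\frac\nu R\sum_S\chi(8\|R\xi-p_S\|)\,\Lambda_{k(S)}(\xi'',s)\Big].\tag{4}
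$$

Call $\xi$ *$k$-harmless* if

$$
|\langle w_l,\xi'\rangle|\le\frac{\tau\|\xi\|}{2R}\ \text{ for all }l\ge k,\qquad\text{and}\qquad\operatorname{dist}(v_k,\mathbb R\xi'')>\frac1{10}.\tag{5}
$$

**Lemma 3.6.** *Let $d\ge R^5$ and $\varrho=d^{-23}$. Suppose that $\|v_k\|\le2$ and $\|\zeta_k\|_{C^2}\le R$ for all $k$. Then (4) is a profile with trace $\iota_0R^{-2}N(R\xi)$. Its boundary data can be chosen so that every inspection at a $k$-harmless $\xi$ is determined by $(w_l,v_l,\zeta_l)_{l<k}$ and at most eight probes of the $k$-th pair. One of these probes is at $\xi''$.*

### 3.5 Perturbed Penalty Method

The upper bound combines known tools. We use the penalty function of Shen and Chen (2023) and Kwon et al. (2024),

$$
F_\lambda(x)=\frac1\lambda\Big(\min_{y\in\mathcal Y}(g+\lambda f)(x,y)-\min_{y\in\mathcal Y}g(x,y)\Big).
$$

It is uniformly close to $F$, although its gradient may be far from $\nabla F$. As in Jin et al. (2018), a random perturbation turns uniform closeness into small bias. Set

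$$
\delta=\frac\epsilon{6L},\qquad\lambda=\mu_g\min\Big\{\frac1{2L_f},\frac{\epsilon}{6L_fC_{fy}},\frac{\epsilon\delta}{6d_1C_{fy}^2}\Big\},\qquad\gamma=\frac{\epsilon^2}{72LG^2}.
$$

**Algorithm 1.** Start from $x_1=0$. For $k=1,\dots,T$:

1. Draw $\tilde x$ uniformly from $\mathbb B(x_k,\delta)$.
2. Compute points $\hat y$ and $\hat y_\lambda$ within distance $\epsilon/(6L_f+12C_{gxy}/\lambda)$ of the minimizers over $\mathcal Y$ of $g(\tilde x,\cdot)$ and $(g+\lambda f)(\tilde x,\cdot)$, respectively.
3. Set $h_k=\nabla_xf(\tilde x,\hat y_\lambda)+\big(\nabla_xg(\tilde x,\hat y_\lambda)-\nabla_xg(\tilde x,\hat y)\big)/\lambda$.
4. Update $x_{k+1}=x_k-\gamma h_k$.

Output $\hat x$ drawn uniformly from $x_1,\dots,x_T$.

**Lemma 3.7.** *Under Assumptions 2.1–2.3 with $\epsilon\le G$,*

$$
\|\mathbb E[h_k\mid\text{past}]-\nabla F(x_k)\|\le\epsilon/2,\qquad\|h_k-\nabla F(x_k)\|\le3G .
$$

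## 4. Complexity Analysis

**Theorem 4.1 (Lower bound).** *Let $\mu_g,C_{gxy},C_{fy},L,\Delta,\epsilon>0$ satisfy $\epsilon^2\le c\min\{L\Delta,G^2\}$. There are dimensions $d_1=O((G/\epsilon)^5)$ and $d_2=d_1+2$, and quadratics $f,g$, with the following property. For every algorithm that makes at most*

$$
c\,\frac{\min\{L\Delta,G^2\}\;G^2}{\epsilon^4\,\log^2(G/\epsilon)}
$$

*queries, there are a set $\mathcal Y$ and a projection oracle such that Assumptions 2.1–2.3 hold and*

$$
\Pr\big(\|\nabla F(\hat x)\|\le\epsilon\big)\le1/4 .
$$

*In this instance $\kappa=1$, $L_f\le L$, $f$ is affine in $y$, and $y^*$ and $F$ are $C^\infty$. The set $\mathcal Y$ is given by one convex inequality with a nonvanishing Lipschitz gradient. Its multiplier is positive for every $x$.*

**Theorem 4.2 (Strongly convex hyperobjectives).** *Let $\mu_g,C_{gxy},C_{fy},L>0$ and $0<\epsilon\le cG$, and put $\Delta=C\epsilon^2/L$. The conclusion of Theorem 4.1 holds for algorithms making at most $cG^2/(\epsilon^2\log^2(G/\epsilon))$ queries, with an instance in which $F$ is also $(L/3)$-strongly convex.*

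**Theorem 4.3 (Upper bound).** *Under Assumptions 2.1–2.3 with $\epsilon\le G$, Algorithm 1 with $T=\lceil576L\Delta G^2/\epsilon^4\rceil$ satisfies $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$.*

*Each iteration needs $\tilde O(\sqrt\kappa)$ projections and gradient evaluations. The hidden logarithm involves $d_1$, $1/\epsilon$, the problem constants and the initial lower-level error. If $\kappa=1$ and $f$ is affine in $y$, two projections per iteration suffice.*

**Remark 4.4.** Suppose that $L\Delta\le G^2$, $\kappa=1$ and $f$ is affine in $y$. For small $\epsilon$ and high dimension, the complexity is then $L\Delta G^2/\epsilon^4$ up to a factor $\log^2(G/\epsilon)$. This is the complexity of smooth stochastic optimization with noise level $G$ (Ghadimi and Lan, 2013; Arjevani et al., 2023). With true hypergradients, gradient descent would need $O(L\Delta/\epsilon^2)$ steps in Theorem 4.1 and $O(1)$ steps in Theorem 4.2.

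**Remark 4.5.** If $L=\epsilon/\delta$, every $(\delta,\epsilon)$-Goldstein stationary point has $\|\nabla F\|\le2\epsilon$. For $\epsilon\le c\min\{\Delta/\delta,\ \delta G^2/\Delta\}$, Theorem 4.1 therefore gives a lower bound of $\tilde\Omega(\Delta G^2\delta^{-1}\epsilon^{-3})$ projections for Goldstein stationarity in high-dimensional LCBO. It holds against all randomized algorithms.

**Remark 4.6 (Scope).** The lower bounds count projections, not parallel rounds. High dimension is necessary, since finite differences give the rate $\tilde O(d_1\epsilon^{-2})$. Some irregularity of $\mathcal Y$ is also necessary: if the projection were continuously differentiable near every $z^*$, the oracle would supply $\nabla F$ in our instances. We make no claim about special sets such as boxes, or about the surrogate stationarity of Shi et al. (2024).

## 5. Conclusion

For smooth hyperobjectives over general convex sets in high dimension, the projection complexity of LCBO is $\tilde\Theta(\epsilon^{-4})$. Neither a smooth solution map, nor strict complementarity, nor access to a generalized Jacobian restores the deterministic rate. The remaining logarithmic gap and the optimal dependence on $\kappa$ are left open.

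# Appendix

## A. Proof of Lemma 3.1

### A.1 Construction

Put $\rho=d^{-20}$. Choose $P\in[\rho^{-6},2\rho^{-6}]$ such that $2\pi P/\rho$ is an integer, and let $\mathcal L=2\pi P\mathbb Z^d$.

**The kernel.** Let $\Omega\in\mathbb R^d$ have independent coordinates. Each is $1/P$ times the difference of two independent Poisson variables with mean $P^2/2$. Define $\theta(x)=e^{i\langle\Omega,x\rangle}$, an element of the complex $L^2$ space viewed as a real Hilbert space $\mathcal K$. Then

$$
\langle\theta(x),\theta(\bar x)\rangle=m(x-\bar x),\qquad m=e^{-q},\qquad q(x)=P^2\sum_{a=1}^d\big(1-\cos(x_a/P)\big).
$$

For a unit vector $e$, every cumulant of $\langle\Omega,e\rangle$ has absolute value at most 1. Its moments of each fixed order are therefore bounded by absolute constants. Hölder's inequality gives $\|D^k\theta\|\le C$ for $k\le4$. We also have $\|\theta\|=1$ and $\|D\theta\|\le1$.

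Let $Z(x)$ be the value of a standard (isonormal) Gaussian process on $\mathcal K\otimes\mathcal K$ at $\theta(x)\otimes\theta(x)$. This field has covariance $m^2$, and it has a $C^\infty$, $\mathcal L$-periodic version.

**A partition of unity.** Consider the $d+1$ shifted grids

$$
\mathcal G=\bigcup_{a=0}^d\rho\Big(\mathbb Z^d+\frac a{d+1}\mathbf 1\Big).
$$

Choose a $C^\infty$ function $b_0:\mathbb R\to[0,1]$ that equals 1 for $|t|\le\frac12-\frac1{2(d+1)}$ and vanishes for $|t|\ge\frac12-\frac1{4(d+1)}$. We may assume $|b_0^{(k)}|\le Cd^k$ for $k\le2$. For $z\in\mathcal G$, put $b_z(x)=\prod_ab_0((x_a-z_a)/\rho)$.

Each coordinate of $x$ lies at distance less than $\rho/(2(d+1))$ from the cell boundaries of at most one grid. There are $d$ coordinates and $d+1$ grids, so some $b_z(x)$ equals 1. Hence $\pi_z=b_z/\sum_{\bar z}b_{\bar z}$ is a $C^\infty$ partition of unity.

Supports from the same grid are at least $\rho/(2(d+1))$ apart. A ball $\mathbb B(x,d^{-22})$ therefore meets at most $d+1$ supports, and their centers lie within $\rho\sqrt d$ of $x$. The quotient rule gives

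$$
\|D^k\pi_z\|\le C(d^3/\rho)^k\qquad(k\le2).\tag{6}
$$

**The random function.** Let $\omega\sim N(0,I_d)$ and $v=\omega/\sqrt d$. For each class of $z\in\mathcal G$ modulo $\mathcal L$, let $p_z(u)=g_0+\langle g_1,u\rangle+u^\top g_2u$ have independent standard normal coefficients. Take $\omega$, $Z$ and these polynomials to be independent.

Write $T_z$ for the second-order Taylor polynomial at $z$. Define

$$
Q_z(x)=\langle\omega,x\rangle+\sqrt n\,T_zZ(x)+\rho^{5/2}p_z\Big(\frac{x-z}\rho\Big),\qquad\Phi=\frac1{\sqrt d}\sum_z\pi_zQ_z .
$$

Then $\zeta=\Phi-\langle v,\cdot\rangle$ is $C^\infty$ and $\mathcal L$-periodic.

### A.2 Proof of (a)

For $k\le3$, consider the process $D^kZ(x)[e,\dots,e]$, indexed by $x\in\mathbb R^d/\mathcal L$ and unit vectors $e$. It has bounded variance and is $C$-Lipschitz in $L^2$. For $r\le1$, its index set is covered by $(CPd/r)^{2d}$ balls of radius $r$.

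Dudley's entropy bound and Gaussian concentration (Adler and Taylor, 2007) give, with probability at least $1-e^{-d}$,

$$
M_3:=\max_{k\le3}\sup_x\|D^kZ(x)\|\le C\sqrt{d\log d}.
$$

The polynomials $p_z$ have $e^{O(d\log d)}$ coefficients in total. With probability at least $1-e^{-d}$, all are at most $d$ in absolute value. Also $\Pr(\|v\|>2)\le e^{-d/2}$.

On these events, for $k\le2$ and on the support of $\pi_z$,

$$
\|D^k(T_zZ-Z)\|\le M_3d^{3/2}\rho^{3-k},\qquad\big\|D^k\big[\rho^{5/2}p_z((\cdot-z)/\rho)\big]\big\|\le Cd^3\rho^{5/2-k}.
$$

At most $d+1$ terms are nonzero at any point. Combining these bounds with (6) yields

$$
\|\zeta\|_{C^2}\le\sqrt{n/d}\,M_3(1+Cd^9\rho)+Cd^{10}\rho^{1/2}\le C\sqrt{n\log d}.
$$

### A.3 Proof of (b)

We may assume exactly $n$ probes, at $x_1,\dots,x_n$. Strengthen each probe so that it reveals $\langle\omega,x_i\rangle$ and every $Q_z$ for which the support of $\pi_z$ meets its ball.

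All our Gaussian variables form one isonormal process on a Hilbert space $\mathcal H$. Each probe evaluates this process at finitely many vectors chosen from the previous answers. By induction on the probes, the conditional law given the transcript and the observer's random seed is Gaussian. Its covariance is the orthogonal projection onto $\mathcal E^\perp$, where $\mathcal E$ is the span of the evaluated vectors. We will construct many vectors in $\mathcal E^\perp$.

Let $\ell_{ij}$ be a point of $\mathcal L$ nearest to $x_i-x_j$. Let $U$ be the space of all $u\in\mathbb R^d$ such that

$$
\langle u,x_i\rangle=0\ \text{ for all }i,\qquad\langle u,\ell_{ij}\rangle=0\ \text{ and }\ \partial_uq(x_i-x_j)=0\ \text{ for all }i<j.
$$

These are $n^2$ linear conditions, so $\dim U\ge d/2$. Since $\partial_uq$ is odd, the last condition holds for all $i,j$. Fix a unit vector $u\in U$.

**Step 1: a shift of small norm.** Put $M=(m(x_i-x_j))_{ij}$ and $A=(M+\rho^2I)^{-1}$. Define

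$$
X=\sum_{j,l}A_{jl}\,\theta(x_j)\otimes\partial_u\theta(x_l).
$$

Then $\|X\|^2=\operatorname{tr}(AMAM')$, where

$$
M'_{jl}=-\partial_u^2m(x_j-x_l)=(m\,\partial_u^2q)(x_j-x_l).
$$

We have $|\partial_u^2q-1|\le q/P^2$ and $qe^{-q}\le1$, so $\|M'-M\|\le n/P^2$. The eigenvalues of $AM$ lie in $[0,1]$. Consequently,

$$
\|X\|^2\le\operatorname{tr}\big((AM)^2\big)+\frac n{P^2}\operatorname{tr}(AMA)\le n+\frac{n^2}{\rho^2P^2}\le2n.\tag{7}
$$

**Step 2: the shift imitates $\langle u,\cdot\rangle$ near every probe.** Write $m_j=m(\cdot-x_j)$, and set

$$
h(x)=\langle X,\theta(x)\otimes\theta(x)\rangle=\sum_{j,l}A_{jl}\,m_j(x)m_l(x)\,\partial_uq(x-x_l).
$$

Let $\psi=\sum_{j,l}A_{jl}m_jm_l$ and $E_l(x)=\langle u,x\rangle-\partial_uq(x-x_l)$. The error of the imitation is

$$
e:=\langle u,\cdot\rangle-h=\langle u,\cdot\rangle(1-\psi)+\sum_{j,l}A_{jl}m_jm_lE_l.\tag{8}
$$

Put $r=\rho\sqrt d$. We claim that

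$$
\|D^ke\|\le Cr^{3-k}\quad\text{on }\mathbb B(x_i,r),\qquad k\le2.\tag{9}
$$

For the first term of (8), let $\mathcal S=\sum_j\theta(x_j)\theta(x_j)^*$ and $B=\rho(\mathcal S+\rho^2I)^{-1/2}$. The matrix inversion identity gives $1-\psi=\|B\theta\|^2$. We have $\|B\|\le1$. Since $\mathcal S\succeq\theta(x_i)\theta(x_i)^*$, we also have $\|B\theta(x_i)\|\le\rho$.

Thus $\|B\theta\|\le2r$ on $\mathbb B(x_i,r)$, and $\|D^k(1-\psi)\|\le Cr^{2-k}$ there. On the same ball $|\langle u,x\rangle|\le r$. The first term of (8) therefore satisfies (9).

For the second term, write $q_l=q(x-x_l)$. Direct differentiation gives

$$
E_l(x_i)=0,\qquad\|\nabla E_l(x)\|\le q_l/P^2,\qquad\|\nabla^2E_l\|\le1/P .
$$

Taylor expansion about $x$ now shows that $\|D^kE_l(x)\|\le(1+q_l)/P$ for $k\le2$ and $\|x-x_i\|\le1$. Since $\|\nabla q\|^2\le2q$ and $\|\nabla^2q\|\le1$, we also have $\|D^km_l\|\le C(1+q_l)e^{-q_l}$.

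Hence each product $m_jm_lE_l$ has derivatives of order at most two bounded by $C/P$ on this ball. The second term of (8) contributes at most $Cn^2/(\rho^2P)\le C\rho^3$. This proves (9).

**Step 3: exact cancellation.** For each revealed center $z$, define a quadratic $\tilde p_z$ by

$$
T_ze(x)=\rho^{5/2}\tilde p_z((x-z)/\rho).
$$

This definition respects periodicity. Indeed, if two distinct revealed centers differ by a lattice vector, that vector is some $\pm\ell_{ij}$. It is orthogonal to $u$, so it is a period of $e$. Set $\tilde p_z=0$ on all other classes.

By (9), the coefficient vector of each $\tilde p_z$ has norm at most $Cd^{3/2}\rho^{1/2}$. The squared norms sum to at most $Cnd^4\rho\le1$.

Consider the vector

$$
V=\big(u,\ -X/\sqrt n,\ (-\tilde p_z)_z\big)\in\mathcal H .
$$

Substituting $V$ for the Gaussian variables turns $\langle\omega,x_i\rangle$ into $0$. It turns each revealed $Q_z$ into $\langle u,\cdot\rangle-T_zh-T_ze=0$. Thus $V\in\mathcal E^\perp$, and (7) gives $\|V\|^2\le4$. It follows that

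$$
\operatorname{Var}\big(\langle\omega,u\rangle\mid\text{transcript}\big)\ge\frac{\langle(u,0,0),V\rangle^2}{\|V\|^2}\ge\frac14 .
$$

**Step 4: small-ball probability.** Conditionally, $Y=\mathcal P_U(\omega-\sqrt d\,\hat v)$ is Gaussian with covariance at least $I/4$ on $U$. Hence $\mathbb Ee^{-6\|Y\|^2}\le2^{-\dim U}\le2^{-d/2}$. Markov's inequality gives

$$
\Pr(\|\hat v-v\|\le1/10)\le e^{0.06d}\,2^{-d/2}\le e^{-d/4}.\qquad\square
$$

## B. Proof of Lemma 3.3

A profile is $\iota$-Lipschitz, so $s(b)$ is well defined and 2-Lipschitz. It vanishes exactly on the graph $\Sigma=\{t=\phi(\xi)\}$. Outside $\{\|\xi\|\le\frac12,\ |t|\le\frac12\}$, we have $s=t$ and $W=0$.

Off $\Sigma$, implicit differentiation gives

$$
\nabla s=\frac{(-\nabla_\xi\Psi,\,1)}{1+\partial_s\Psi},\qquad\nabla^2W=2\nabla s\nabla s^\top-\frac{2D^\top(s\nabla^2\Psi)D}{1+\partial_s\Psi}-2e_te_t^\top.\tag{10}
$$

Here $D$ is the Jacobian of $b\mapsto(\xi,s(b))$, and $e_t$ is the unit vector in the $t$ direction. Thus $\|\nabla^2W\|\le C\iota$ off $\Sigma$.

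The gradient of $s^2$ vanishes on $\Sigma$ and has norm $O(\operatorname{dist}(b,\Sigma))$. Treating segments that meet $\Sigma$ separately from those that do not, we see that $\nabla W$ is Lipschitz. Since $\Sigma$ has measure zero, its Lipschitz constant is at most $C\iota\le1/10$. The support of $W$ then gives $\|\nabla W\|\le1/10$ and $|W|\le1/20$.

We have $\nabla H=(b+\nabla W)/H$ and, almost everywhere,

$$
\nabla^2H=\frac{I+\nabla^2W-\nabla H\nabla H^\top}{H}.
$$

On the unit ball $3.9\le H\le4.2$, and (2) follows. Outside it, $H=\sqrt{16+\|b\|^2}$ has a bounded positive semidefinite Hessian. So $H$ is convex with Lipschitz gradient.

The projection of $(2x,0,0)$ has $r=H(b)$, where $b$ minimizes

$$
\|\xi-2x\|^2+t^2+H(b)^2=2\|\xi-x\|^2+2s(b)^2+2\|x\|^2+16 .
$$

The minimizer has $\xi=x$ and $s=0$, which proves (3). $\square$

## C. Proof of Lemma 3.4

Write the query as $z=(z_b,z_r)$ with $z_b=(z_\xi,z_t)$. Its projection is $(b^+,\max\{z_r,H(b^+)\})$, where $b^+=(\xi^+,t^+)$ minimizes the strongly convex function

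$$
E(b)=\tfrac12\|b-z_b\|^2+\tfrac12(H(b)-z_r)_+^2 .
$$

Let $\mathbb B$ be the closed unit ball. First solve this problem with $W$ replaced by $0$, which needs no inspection. The two objectives are convex and agree outside $\mathbb B$. So if either minimizer lies outside $\mathbb B$, the minimizers coincide. In that case the two projections agree near $z$, and we are done. From now on $b^+\in\mathbb B$. Put $s^+=s(b^+)$.

**A contraction.** Let $a=(4-z_r)_+$. By (2), almost everywhere on $\mathbb B$,

$$
\tfrac16(1+a)I\preceq\nabla^2E\preceq2(1+a)I .
$$

Therefore $\mathcal T(b)=\mathcal P_{\mathbb B}\big(b-\nabla E(b)/(2+2a)\big)$ is an $\frac{11}{12}$-contraction of $\mathbb B$, with fixed point $b^+$.

Two inspections evaluate $\mathcal T$ at $b=(\xi,t)$. The first, at $(\xi,0)$, gives $\sigma=t-\phi(\xi)$. If $\sigma=0$, then $W(b)=-t^2$ and $\nabla W(b)=(0,-2t)$. Otherwise we inspect $(\xi,\sigma)$. Since $|s(b)-\sigma|\le\iota|s(b)|$ and $s$ is 2-Lipschitz, this determines $W$ on all of $\mathbb B(b,\varrho|\sigma|)$.

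**A starting point at the right scale.** The condition $\nabla_\xi E(b^+)=0$ reads

$$
\xi^+-z_\xi+a'\big(\xi^++\nabla_\xi W(b^+)\big)=0\qquad\text{for some }a'\ge0 .
$$

By (10), $\|\nabla_\xi W(b^+)\|\le|s^+|$. Hence $\operatorname{dist}(\xi^+,\mathbb Rz_\xi)\le|s^+|$. Since also $|t^+-\phi(\xi^+)|\le2|s^+|$, the curve

$$
\Gamma=\{(\xi,\phi(\xi)):\ \xi\in\mathbb Rz_\xi,\ \|\xi\|\le1\}\subset\mathbb B
$$

passes within $C|s^+|$ of $b^+$.

One inspection determines $\Gamma$ and the restriction of $\mathcal T$ to it. Let $b^0$ minimize $\|b-\mathcal T(b)\|$ on $\Gamma$, with ties broken by a fixed ordering of the line. This residual lies between $\frac1{12}\|b-b^+\|$ and $2\|b-b^+\|$, so

$$
\|b^0-b^+\|\le C|s^+| .
$$

In particular, the residual at $b^0$ vanishes exactly when $s^+=0$, and then $b^+=b^0$.

If it does not vanish, apply $\mathcal T$ a total of $C\log(1/\varrho)$ times. This gives a point $b$ with $\|b-b^+\|\le\varrho|s^+|/4$, at which $|\sigma|\ge|s^+|/2$. Two more inspections reveal $E$ on a ball that contains $b^+$ in its interior. Minimizing $E$ on that ball gives $b^+$ exactly.

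**The Jacobian.** If $z\in\mathcal Y_\Psi$, return the identity. It belongs to the Clarke Jacobian because $z$ is a limit of interior points.

Otherwise put $\mu=H(b^+)-z_r>0$, so that $z=(b^+,H(b^+))+\mu(\nabla H(b^+),-1)$. If $s^+\ne0$, then $H$ is $C^\infty$ and known near $b^+$. Differentiating this relation gives

$$
D\mathcal P_{\mathcal Y_\Psi}(z)=B\big(B^\top B+\mu\nabla^2H(b^+)\big)^{-1}B^\top,\qquad B=\begin{pmatrix}I\\\nabla H(b^+)^\top\end{pmatrix}.\tag{11}
$$

If $s^+=0$, inspect $(\xi^+,0)$. For the chosen sequence at $\xi^+$, put

$$
b_j=(\xi_j,\ s_j+\Psi(\xi_j,s_j)),\qquad z_j=(b_j,H(b_j))+\mu(\nabla H(b_j),-1).
$$

Then $z_j\to z$. By (10), $\nabla^2H(b_j)$ converges to a matrix determined by $b^+$ and the boundary data. By (11), the Jacobians at $z_j$ converge to a known element of $\partial\mathcal P_{\mathcal Y_\Psi}(z)$. Return that element. $\square$

## D. Proof of Lemma 3.5

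We have $0\le\Upsilon(t)\le|t|$, $0\le\Upsilon'\le1$ and $0\le\Upsilon''\le2$. Therefore

$$
|N_1|\le CR\sqrt K,\qquad\|\nabla N_1\|\le C\sqrt K,\qquad\|\nabla^2N_1\|\le C.\tag{12}
$$

The terms of $N_2$ and $N_3$ indexed by $S$ are supported in $\mathbb B(p_S,\frac14)$, and these balls are disjoint. On the support of the $N_3$ term, $|\langle w_{k(S)},x'\rangle|\le2\nu^2$. Hence

$$
\|N_2\|_{C^2}+\|N_3\|_{C^2}\le C\nu,\qquad\|\nabla N_3\|\le C\nu^3,\tag{13}
$$

with $C$ independent of $\nu$. This proves the Hessian bound. For the gap, $\mathcal F(0)=0$ and $\mathcal F(x)\ge\frac12\|x\|^2-\sqrt K\|x\|-1\ge-2K$.

If $\|x\|\ge R/8$, then $\|\nabla\mathcal F(x)\|\ge R/8-C\sqrt K\ge1$. Suppose instead that $\|x\|<R/8$. Put $t_l=\langle w_l,x'\rangle$ and

$$
V(x)=x-\sum_l\min\{2(t_l)_+,1\}\,(w_l,0).
$$

Then $\|x+\nabla N_1(x)-V(x)\|\le4\tau\sqrt K\le4\nu^4$. The identity $|t-\min\{2t_+,1\}|=\operatorname{dist}(t,\{0,1\})$ shows that $\|V(x)\|=\|x-p_S\|$, where $p_S$ is a nearest point among all $S\subseteq\{1,\dots,K\}$.

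If $\|x-p_S\|\ge1/8$, then $\|\nabla\mathcal F(x)\|\ge1/8-C\nu$. If $\|x-p_S\|<1/8$ and $K\in S$, then $t_K\ge7/8$, which is the stated conclusion.

In the remaining case, put $k=k(S)$. Here

$$
\|V(x)+\nabla N_2(x)\|=\|x-p_S-(0,\nu v_k)\|=:D .
$$

If $D\ge\nu^2$, then $\|\nabla\mathcal F(x)\|\ge\nu^2-C\nu^3$. If $D<\nu^2$, the derivative of $\mathcal F$ along $(w_k,0)$ is at most $-|t_k|-\nu^3+4\nu^4$. For small $\nu$, each of these gradient bounds is at least $\nu^3/2$. $\square$

## E. Proof of Lemma 3.6

**Profile bounds.** For $s\ne0$, the sum of $\beta(2^js)$ over $j\ge j_0$ telescopes to $\chi(2^{j_0}s)$. Hence

$$
\Lambda_k(\xi'',s)=\chi(2^{j_0}s)\langle v_k,\xi''\rangle+\sum_{j\ge j_0}\beta(2^js)2^{-j}\zeta_k(2^j\xi'').\tag{14}
$$

Both terms vanish for $|s|\ge2R^{-2}$. The bracket in (4) splits into three parts.

1. By (12) and (13), the function $R^{-2}(N_1+N_3)(R\xi)$ has $C^2$ norm at most $C$.
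2. The function $R^{-1}\chi(8\|R\xi-p_S\|)\langle v_k,\xi''\rangle$ has $i$-th derivative at most $CR^{i-2}$ for $i\le2$. After multiplication by $\chi(2^{j_0}s)$, its gradient is at most $C$. Its Hessian is at most $CR^2\le C/|s|$ on its support.
3. The sum in (14), divided by $R$, has $i$-th derivative at most $C|s|^{1-i}$ for $i\le2$, since only terms with $2^j|s|\in(\frac12,2)$ contribute. The cutoff $\chi(8\|R\xi-p_S\|)$ has $i$-th derivative at most $CR^i\le C|s|^{-i}$ there, so the product obeys the same bounds.

Different sets $S$ have disjoint supports. Thus $\Psi$ is continuous, has the required support and trace, and satisfies the profile bounds when $\iota_0$ is small.

**Boundary data.** Choose $s_j=2^{-j}$ and $\xi_j=(\xi',\xi_j'')$, where $\xi_j''$ is a point of $2^{-j}\mathcal L$ nearest to $\xi''$. We have $\beta(1)=1$ and $\beta(\frac12)=\beta(2)=0$, and all derivatives of $\beta$ vanish at these three points. By periodicity, for every $k$ and all large $j$,

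$$
\nabla_{\xi''}\Lambda_k=\nabla\Phi_k(0),\qquad s_j\nabla^2_{\xi''}\Lambda_k=\nabla^2\Phi_k(0)\qquad\text{at }(\xi_j'',s_j).
$$

All derivatives involving $s$ vanish there, and $\Lambda_k(\xi_j'',s_j)\to\langle v_k,\xi''\rangle$. By the product rule, $(\nabla\Psi,s\nabla^2\Psi)$ converges along this sequence.

**Harmless inspections.** The profile vanishes for $\|\xi\|\ge\frac12$. In the variable $x=R\xi$, all other inspected points lie within $2R\varrho$ of the segment $\mathbb R\xi\cap\mathbb B(0,R)$. By (5), at these points and nearby,

$$
|\langle w_l,x'\rangle|<\tau\ \text{ for }l\ge k,\qquad\|x''-\nu v_k\|>2\nu^2 .
$$

The following terms therefore vanish there:

- $\Upsilon(\langle w_l,x'\rangle)$ for $l\ge k$;
- all terms indexed by sets with $k(S)>k$;
- the terms of $N_3$ with $k(S)=k$.

What remains of (4) involves only the data with indices below $k$, together with $\Lambda_k$.

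A probe at $\xi''$ gives $\Lambda_k(\cdot,0)$ on the line. A further probe at $0$ gives the boundary data. For $\sigma\ne0$, only indices with $2^j|\sigma|\in(\frac18,8)$ contribute, and there are at most six. For each, a probe at $2^j\xi''$ suffices, because $8\varrho\le d^{-22}$. $\square$

## F. Proofs of the Lower Bounds

### F.1 Proof of Theorem 4.1

**The instance.** Choose

$$
R=\frac{\iota_0\nu^3G}{8\epsilon},\qquad K=\Big\lfloor\frac{c\min\{L\Delta,G^2\}}{\epsilon^2}\Big\rfloor,\qquad d=\lceil R^5\rceil,\qquad n=\Big\lfloor\frac{cR^2}{\log d}\Big\rfloor .
$$

We choose the constant in the hypothesis on $\epsilon$ last. We may then assume that $R$ is large, $1\le K\le cR^2$ and $d\ge2n^2$.

Draw a uniformly random orthonormal family $(w_k)_{k\le K}$ and, independently, $K$ independent pairs from Lemma 3.1. Call the draw *good* if $\|v_k\|\le2$ and $\|\zeta_k\|_{C^2}\le R$ for all $k$. This has probability at least $1-Ke^{-d/4}\ge9/10$.

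Let $C_1\ge1$ be the Hessian bound of Lemma 3.5, and put $\alpha=2L/(C_1\iota_0G)$. For $y=(\xi,t,r)$ and a good draw, define

$$
g(x,y)=\frac{\mu_g}2\|y\|^2-C_{gxy}\langle x,\xi\rangle,\qquad f(x,y)=C_{fy}\,t+\frac L{2C_1}\|x\|^2,\qquad\mathcal Y=\frac{C_{gxy}}{2\mu_g\alpha}\,\mathcal Y_\Psi .
$$

The functions $f$ and $g$ do not depend on the draw. We use the rescaled oracle of Lemma 3.4.

Since $y^*(x)=\mathcal P_{\mathcal Y}(C_{gxy}x/\mu_g,0,0)$, equation (3) and Lemma 3.6 give

$$
F(x)=\frac{\iota_0G}{2\alpha R^2}\,\mathcal F(R\alpha x),\qquad\nabla F(x)=\frac{4\epsilon}{\nu^3}\,\nabla\mathcal F(R\alpha x).\tag{15}
$$

By Lemma 3.5, $\nabla F$ is $L$-Lipschitz and $F(0)-\inf F\le CK\epsilon^2/L\le\Delta$. The multiplier of the epigraph constraint is $\mu_gr>0$. The other regularity claims follow from Lemma 3.3.

**A simulated run.** By Lemmas 3.4 and 3.6, a query costs at most $C\log d$ probes as long as its inspections are harmless. Divide the run into $K$ stages of $\lfloor cn/\log d\rfloor$ queries each. Together the stages cover the budget in the theorem.

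During stage $k$, give the simulator $(w_l,v_l,\zeta_l)_{l<k}$. It answers each query by the procedure of Lemma 3.4. It answers each inspection by the rule of Lemma 3.6, as if the inspection were $k$-harmless. If a step is undefined, it stops and outputs $0$.

The simulator is thus defined for every draw, good or not. It has two properties.

- Through stage $k$, it uses none of $w_k,\dots,w_K$.
- Through stage $k$, it accesses the $k$-th pair only by at most $n$ probes.

If the draw is good and every inspection is harmless for its stage, then by induction the simulated run equals the true run.

**All inspections are harmless with high probability.** Fix an inspection in stage $k$, at a point $\xi$.

Condition on $w_1,\dots,w_{k-1}$, all the pairs, and the algorithm's seed. Then $\xi$ is fixed. Each $w_l$ with $l\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. By the spherical cap bound, the first condition in (5) fails with probability at most

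$$
2K\exp\Big(-\frac{d\tau^2}{16R^2}\Big)\le2Ke^{-cR}.
$$

If the second condition fails, then the projection of $v_k$ onto $\mathbb R\xi''$ lies within $1/10$ of $v_k$. This projection is computable from the probe at $\xi''$. By Lemma 3.1(b), the failure has probability at most $e^{-d/4}$.

The same cap bound shows that the simulated output, rescaled as $x=R\alpha\hat x$, satisfies

$$
|\langle w_K,x'\rangle|\le\tau\|x\|/(2R)\tag{16}
$$

except with probability $2e^{-cR}$. There are at most $Kn\le R^4$ inspections. For large $R$, all these failure probabilities sum to at most $1/10$.

**Conclusion.** By Lemma 3.5, inequality (16) forces $\|\nabla\mathcal F(x)\|\ge\nu^3/2$. By (15), this means $\|\nabla F(\hat x)\|\ge2\epsilon$.

Hence the probability that the draw is good and the true run succeeds is at most $1/10$. Good draws have probability at least $9/10$, so for some good draw the algorithm succeeds with probability at most $1/9$. $\square$

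### F.2 Proof of Theorem 4.2

Use the same construction with $K=1$ and with $N_1$ and $N_3$ deleted. Then

$$
\mathcal F(x)=\tfrac12\|x\|^2-\nu\chi(8\|x\|)\langle v_1,x''\rangle .
$$

For a good draw, (13) gives $\frac12I\preceq\nabla^2\mathcal F\preceq\frac32I$, and the minimizer is $(0,\nu v_1)$. Take $C_1=3/2$. By (15), $F$ is $(L/3)$-strongly convex, $\nabla F$ is $L$-Lipschitz, and the initial gap is at most $C\epsilon^2/L$.

There are no doors, so the argument of Appendix E answers every inspection with eight probes. A run of at most $cn/\log d$ queries can therefore be simulated with $n$ probes.

If $\|\nabla F(\hat x)\|\le\epsilon$, then strong convexity places $x=R\alpha\hat x$ within $\nu^3$ of $(0,\nu v_1)$. In that case $x''/\nu$ lies within $1/10$ of $v_1$. By Lemma 3.1(b), the probability of a good draw together with a successful run is at most $e^{-d/4}$. Averaging over good draws finishes the proof. $\square$

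## G. Proof of the Upper Bound

### G.1 Proof of Lemma 3.7

Since $\lambda\le\mu_g/(2L_f)$, the function $(g+\lambda f)(x,\cdot)$ is strongly convex. Let $y_\lambda$ be its minimizer over $\mathcal Y$. Adding the optimality conditions for $y_\lambda$ and $y^*$ gives

$$
\|y_\lambda-y^*\|\le\lambda C_{fy}/\mu_g .
$$

We also have $f(x,y_\lambda)\le F_\lambda(x)\le F(x)$. Hence $|F_\lambda-F|\le\lambda C_{fy}^2/\mu_g$.

By Danskin's theorem, $F_\lambda$ is $C^1$, with

$$
\nabla F_\lambda(x)=\nabla_xf(x,y_\lambda)+\big(\nabla_xg(x,y_\lambda)-\nabla_xg(x,y^*)\big)/\lambda .
$$

The accuracy in Step 2 of Algorithm 1 gives $\|h_k-\nabla F_\lambda(\tilde x)\|\le\epsilon/6$. Smoothness gives $\|\nabla F(\tilde x)-\nabla F(x_k)\|\le\epsilon/6$. The divergence theorem on $\mathbb B(x_k,\delta)$, used as in Flaxman et al. (2005), gives

$$
\big\|\mathbb E\,\nabla(F_\lambda-F)(\tilde x)\big\|\le\frac{d_1}\delta\sup|F_\lambda-F|\le\frac\epsilon6 .
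$$

These three estimates prove the bias bound.

For the second bound, note that $|F(\bar x)-f(\bar x,y^*(x))|\le G\|\bar x-x\|$. Hence $\|\nabla F(x)-\nabla_xf(x,y^*)\|\le G$. The formula for $\nabla F_\lambda$ gives $\|\nabla F_\lambda(x)-\nabla_xf(x,y^*)\|\le G+\epsilon/6$. Therefore $\|h_k-\nabla F(x_k)\|\le2G+\epsilon/2\le3G$. $\square$

### G.2 Proof of Theorem 4.3

Write $a_k=\|\nabla F(x_k)\|$. By smoothness and Lemma 3.7,

$$
\begin{aligned}
\mathbb E[F(x_{k+1})\mid\text{past}]&\le F(x_k)-\gamma a_k^2+\tfrac12\gamma\epsilon a_k+L\gamma^2(a_k^2+9G^2)\\
&\le F(x_k)-\tfrac12\gamma a_k^2+\tfrac38\gamma\epsilon^2 .
\end{aligned}
$$

Summing over $k$ gives

$$
\mathbb E\|\nabla F(\hat x)\|^2\le\frac{2\Delta}{\gamma T}+\frac34\epsilon^2\le\epsilon^2 .
$$

It remains to bound the cost of Step 2. Both inner problems have condition number at most $3\kappa$. Accelerated projected gradient descent reduces the distance to the solution by a factor $Q\ge2$ in $O(\sqrt\kappa\log(\kappa Q))$ steps (Nesterov, 2018). Start both solves at the previous $\hat y$.

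On every sample path, $F(x_{k+1})\le F(x_k)+\frac\gamma2\|h_k-\nabla F(x_k)\|^2$. Thus

$$
a_k^2\le2L\big(F(x_k)-\inf F\big)\le2L(\Delta+5T\gamma G^2).
$$

The step lengths are therefore polynomially bounded. Since $y^*$ is Lipschitz, so are the warm-start distances. Each solve then costs $\tilde O(\sqrt\kappa)$ projections and gradient evaluations.

Finally, if $\kappa=1$ and $f$ is affine in $y$, both inner objectives have Hessian $\mu_gI$. One projected gradient step solves each of them exactly. $\square$
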